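\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\rinj}{r_{\mathrm{inj}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}

\title{General M-estimators of location on Riemannian manifolds:\\ sharp radii beyond uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider M-estimators of location on complete Riemannian manifolds with sectional curvature at most one, for data in an open ball whose radius is at most half the injectivity radius. The loss is increasing, convex, and differentiable away from zero. Uniqueness is known up to radius $\pi/4$, for data not on one geodesic, and we determine what replaces it between $\pi/4$ and $\pi/2$. There are explicit radii $r_1=45^\circ$, $r_2\approx84.08^\circ$, $r_3\approx86.52^\circ,\dots$, increasing to $90^\circ$, such that up to radius $r_{j+1}$ the minimizer set is locally bi-Lipschitz equivalent to a compact subset of $\R^j$ ($j\ge1$), whatever the dimension of the manifold. Over this class of losses and manifolds, both the radii and the conclusion are optimal. For any radius above $r_j$, a finite sample on a round sphere and a suitably chosen smooth, strictly convex loss give a $j$-dimensional disc of minimizers. After a perturbation of the metric, they give a copy of any nonempty compact subset of $\R^j$. For a fixed piecewise $C^2$ loss in the class, either uniqueness persists up to $\pi/2$, or the largest dimension of the minimizer set at radius $r$ has exact order $(\pi/2-r)^{-1}$.
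\end{abstract}

\section{Introduction}

A measure of location is most useful when it consists of one point. On a positively curved space this is usually guaranteed by confining the data to a ball. The admissible ball shrinks when the squared loss of the Fr\'echet mean is exchanged for a robust loss, so it matters what a robust estimator looks like when the data spread further. We use the set-valued formulation of Lee and Jung \cite{LJ}.

\begin{definition}
Given a loss $\rho$ and a probability measure $\PX$ on a metric space $(M,d)$, put
\[
F(m)=\int\rho\{d(x,m)\}\,d\PX(x),\qquad E=\arg\min_{m\in M}F(m).
\]
We call $E$ the \emph{population M-functional set}. When $\PX$ is the empirical measure of $(x_1,\dots,x_n)\in M^n$, we write $E_n$ for $E$ and call it the \emph{sample M-estimator set}.
\end{definition}

Suppose that the sectional curvature is at most one and the injectivity radius is large enough. Following Karcher \cite{Karcher} and Kendall \cite{Kendall}, Afsari \cite{Afsari} proved that the $L_p$ center of mass is unique up to radius $\pi/2$ when $p\ge2$. For $1\le p<2$ his radius is $\pi/4$, with data on one geodesic excepted when $p=1$; see also \cite{Yang} for the median and \cite{LJHuber} for Huber means. Lee and Jung \cite{LJ} extended both radii to classes of losses. They obtain $\pi/4$ for convex losses, and $\pi/2$ for losses with $\rho'(0)=0$ whose second derivative is continuous, positive and non-decreasing. Without a support condition, $L_p$ centers are unique for almost every sufficiently large sample \cite{AM}, and yet distributions with several Fr\'echet means are dense on every closed manifold \cite{HL}. On a sphere the set of Fr\'echet means can be a hypersurface \cite[Section 4.1]{HL}. In Hadamard spaces the minimizer set is convex; see \cite{Schotz} for a detailed study.

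These works do not describe $E$ between the two radii of \cite{LJ}. We show that this interval is divided by an explicit sequence of thresholds, and that over the class of convex losses the set $E$ gains exactly one possible dimension at each threshold. For example, up to a radius of $84^\circ$ the set $E$ has finite one-dimensional Hausdorff measure, however large the dimension of $M$ is. The matching examples identify, up to local bi-Lipschitz equivalence, all the sets that occur.

\section{Structure of M-functional sets and sharpness of the radii}

In what follows, $M$ is a complete connected smooth Riemannian manifold of dimension $k\ge2$, with injectivity radius $\rinj(M)$ and sectional curvature at most $1$. The case of an upper bound $\Delta>0$ follows by rescaling, which divides all radii by $\sqrt\Delta$. Open balls are written $B_r(p)$, and $\dim_H$ is Hausdorff dimension. We use one condition on the loss and one assumption on the distribution.

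\begin{itemize}
\item[(C)] $\rho:[0,\infty)\to[0,\infty)$ is continuous with $\rho(0)=0$, and has a positive non-decreasing derivative on $(0,\infty)$.
\item[(A$_r$)] $\mathsf{supp}(\PX)\subset B_r(p_0)$ for some $p_0\in M$, and $r\le\frac12\min\{\pi,\rinj(M)\}$.
\end{itemize}

Conditions (C1) and (C2) of \cite{LJ} together imply (C). Under (C), $\rho'$ is continuous on $(0,\infty)$, since a derivative has no jumps. A sample is said to satisfy (A$_r$) if its empirical measure does.

Let $\varphi=(1+\sqrt5)/2$. For each integer $j\ge1$, define $\tau_j\in[1,\varphi)$ and $r_j\in[\pi/4,\pi/2)$ by
\begin{equation}\label{eq:radii}
\frac{(\tau_j-1)^3}{1+\tau_j-\tau_j^2}=4j(j-1),\qquad \sin^2r_j=\frac{\tau_j^2}{1+\tau_j}.
\end{equation}
The sequence $(r_j)$ increases to $\pi/2$, and
\[
r_1=45^\circ,\qquad r_2\approx84.08^\circ,\qquad r_3\approx86.52^\circ,\qquad r_4\approx87.53^\circ .
\]

We first bound the number of directions in which $F$ can fail to be strongly convex at a critical point. For distinct $p,x\in B_r(p_0)$, let $u_p(x)=\Log_p(x)/d(x,p)$. For $L>0$, define a quadratic form on $T_pM$ by
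\[
H_p(v)=\int_{x\ne p}\rho'\{d(x,p)\}\,\min\{\cot d(x,p),L\}\,\{\|v\|^2-\ip{u_p(x)}{v}^2\}\,d\PX(x).
\]
This form serves as a lower bound for the Hessian of $F$, and it is defined even when that Hessian is not.

\begin{proposition}\label{prop:index}
Let $j\ge1$, and assume (C) and (A$_r$) with $r\le r_{j+1}$. Let $m\in B_r(p_0)$ satisfy $\PX(\{m\})<1$ and
\begin{equation}\label{eq:critical}
\int_{x\neq m}\rho'\{d(x,m)\}\,u_m(x)\,d\PX(x)=0.
\end{equation}
Then, for all sufficiently large $L$, the form $H_m$ has at most $\min\{j,k-1\}$ non-positive eigenvalues, counted with multiplicity.
\end{proposition}

Proposition \ref{prop:index} is proved in Appendix \ref{app:index}. It leads to the following description of $E$.

\begin{theorem}[Structure of population M-functional sets]\label{thm:upper}
Let $j\ge1$, assume (C) and (A$_r$) with $r\le r_{j+1}$, and put $j'=\min\{j,k-1\}$. Then $E$ is nonempty and compact, and each of its points has a neighborhood in $E$ that is bi-Lipschitz equivalent to a compact subset of $\R^{j'}$. In particular, $E$ has finite $j'$-dimensional Hausdorff measure.
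\end{theorem}

The proof is in Appendix \ref{app:upper}. The next theorem shows that neither the radius nor the conclusion can be improved, even for finite samples and smooth losses. Write $\mathbb D^j$ for the closed unit ball of $\R^j$.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $j\ge1$, $k\ge j+1$ and $r_j<r<\pi/2$. There exist a $C^\infty$ loss $\rho$ with $\rho(0)=\rho'(0)=0$ and $\rho''>0$ on $[0,\infty)$, a sample in $S^k$ taking $j+3$ distinct values, a $C^1$ embedding $\Phi:\mathbb D^j\to S^k$, and a number $\lambda>1$ with the following properties.
\begin{enumerate}
\item[(a)] On the round unit sphere, the sample satisfies (A$_r$), does not lie on one geodesic, and has $E_n=\Phi(\mathbb D^j)$.
\item[(b)] For every nonempty compact $C\subset\mathbb D^j$, there is a smooth metric on $S^k$ with sectional curvature in $(1/4,1)$ for which the same sample satisfies (A$_r$) and, with the loss $\rho(\cdot/\lambda)$, has $E_n=\Phi(C)$.
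\end{enumerate}
\end{theorem}

The construction is given in Appendix \ref{app:lower}. Applying Theorem \ref{thm:upper} to empirical measures, and Theorem \ref{thm:lower} with $j'$ in place of $j$, gives a classification.

\begin{corollary}[Classification of sample M-estimator sets]
Fix $k\ge2$, $j\ge1$ and $r\in(r_j,r_{j+1}]$, and put $j'=\min\{j,k-1\}$. Let the $k$-dimensional manifold, the loss and the sample vary subject to (C) and (A$_r$). Locally and up to bi-Lipschitz equivalence, the sets $E_n$ are exactly the nonempty compact subsets of $\R^{j'}$. The possible values of $\dim_HE_n$ are exactly the numbers in $[0,j']$. Both statements also hold for the population sets $E$.
\end{corollary}

The loss in Theorem \ref{thm:lower} is built for the purpose, so we next consider a loss given in advance. For $r<\pi/2$, let $\mathcal N_\rho(r)$ be the supremum of $\dim_HE$ over all manifolds $M$ as above, of any dimension, and all $\PX$ satisfying (A$_r$).

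\begin{theorem}[Dichotomy for a fixed loss]\label{thm:fixed}
Suppose that $\rho$ satisfies (C) and is $C^2$ on $(0,\pi)$ outside a finite set.
\begin{enumerate}
\item[(a)] If $\rho'(t)/\sin t$ is non-decreasing on $(0,\pi/2]$, then $E$ is a singleton whenever (A$_r$) holds.
\item[(b)] Otherwise,
\[
0<\liminf_{r\uparrow\pi/2}\Big(\frac\pi2-r\Big)\mathcal N_\rho(r)\le\limsup_{r\uparrow\pi/2}\Big(\frac\pi2-r\Big)\mathcal N_\rho(r)\le\frac1{2\varphi^{5/2}}\approx0.150,
\]
and the lower bound holds already for round unit spheres.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fixed}. Case (b) contains $\rho(t)=t^p$ for every $1\le p<2$, the Huber loss with any cutoff below $\pi/2$, and $\rho(t)=\log\cosh t$.

\begin{remark}
\begin{enumerate}
\item[(a)] The case $j=1$ of Theorem \ref{thm:lower} shows that the radius $\pi/4$ in \cite[Theorem 2(a)]{LJ} is optimal for its class of losses. Our losses meet every requirement of Condition (C3) in \cite{LJ} except the monotonicity of $\rho''$. If that one requirement is removed from \cite[Theorem 2(b)]{LJ}, the single minimizer can become a disc of any dimension below $k$.
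\item[(b)] Several tools are borrowed. Hessian comparison combined with the estimating equation, the reflection in Lemma \ref{lem:geometry}(b), and the index argument come from \cite{Afsari} and are also used in \cite{LJ}. Theorem \ref{thm:fixed}(a) is an adaptation of that argument, included to complete the dichotomy. An atom at the intended minimizer, balanced against symmetrically placed distant mass, is familiar from examples of smeariness \cite{EH,TEH}. The exact radii come from the identity \eqref{eq:identity} below, whose equality case also supplies the samples in Theorem \ref{thm:lower}.
\end{enumerate}
\end{remark}

\section{Conclusion}

For convex losses satisfying (C), the uniqueness radius $\pi/4$ is the first of the thresholds \eqref{eq:radii}. Under (A$_r$) with $r_j<r\le r_{j+1}$, the minimizer set embeds locally in $\R^j$. When the loss and the manifold are allowed to vary, this is the only restriction on its local bi-Lipschitz type. For an individual loss, such as the absolute or Huber loss, Theorem \ref{thm:fixed} gives the order of growth of the dimension. The exact thresholds for such a loss are not determined here.

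\appendix

\section{Auxiliary lemmas and a proof of Proposition \ref{prop:index}}\label{app:index}

We use two standard facts; see \cite{Chavel,Afsari}. First, for $r\le\frac12\min\{\pi,\rinj(M)\}$, any two points of $B_r(p_0)$ are joined by a unique minimizing geodesic, which stays in the ball. Second, let $\gamma$ be a unit-speed geodesic and put $d_x(t)=d(x,\gamma(t))$. Wherever $0<d_x<\min\{\pi,\rinj(M)\}$, the Hessian comparison theorem gives
\begin{equation}\label{eq:hess}
d_x''\ge\{1-(d_x')^2\}\cot d_x .
\end{equation}
Hence $z=\cos d_x$, which is smooth also where $d_x=0$, satisfies
\begin{equation}\label{eq:sturm}
z''+z\le0\qquad\text{wherever } d_x<\min\{\pi,\rinj(M)\}.
\end{equation}
Under (A$_r$) the support is compact, so (A$_{\bar r}$) holds with the same center for all $\bar r<r$ close to $r$.

\begin{lemma}\label{lem:geometry}
Assume (C) and (A$_r$).
\begin{enumerate}
\item[(a)] Let $m,x\in B_r(p_0)$ be distinct, $s=d(m,p_0)$, and $e=u_m(p_0)$, with $e$ any unit vector if $s=0$. Then
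\[
\cos d(x,p_0)\le\cos s\cos d(x,m)+\ip{u_m(x)}{e}\sin s\sin d(x,m).
\]
\item[(b)] $E$ is a nonempty compact subset of $B_r(p_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\gamma$ be the segment from $m$ to $x$, of length $\ell<\pi$, and let $z(t)=\cos d(p_0,\gamma(t))$. Then $z(0)=\cos s$, $z'(0)=\ip{u_m(x)}{e}\sin s$, and
\[
z(\ell)=z(0)\cos\ell+z'(0)\sin\ell+\int_0^\ell\sin(\ell-t)\,(z''+z)(t)\,dt .
\]
The integral is non-positive by \eqref{eq:sturm}.

(b) Choose $\bar r<r$ with $\mathsf{supp}(\PX)\subset B_{\bar r}(p_0)$, and let $d(p_0,p)=\bar r+h$ with $h>0$. Since $F$ is continuous and $\rho$ is strictly increasing, it suffices to find a point of $B_{\bar r}(p_0)$ that is strictly closer than $p$ to every $x\in B_{\bar r}(p_0)$. Note that $d(x,p)>h$. If $h\ge\bar r$, the point $p_0$ will do.

If $h<\bar r$, let $\gamma$ be a minimizing geodesic from $p_0$ to $p$, and put $q=\gamma(\bar r-h)$. As $d(x,q)<2\bar r-h$, we may assume $d(x,p)<2\bar r-h$. The triangle $x,p_0,p$ then has perimeter below $4\bar r$, so $d_x<2\bar r$ along $\gamma$. Thus \eqref{eq:sturm} holds for $z=\cos d_x$ on $[0,\bar r+h]$, an interval of length below $\pi$. Sturm comparison gives
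\[
z(\bar r-h)\sin(\bar r+h)\ge z(0)\sin 2h+z(\bar r+h)\sin(\bar r-h).
\]
Since $z(0)>\cos\bar r$ and $\cos h>z(\bar r+h)$, we have
\[
z(0)\sin2h>2\cos\bar r\sin h\;z(\bar r+h)=\{\sin(\bar r+h)-\sin(\bar r-h)\}\,z(\bar r+h).
\]
Therefore $z(\bar r-h)>z(\bar r+h)$, that is, $d(x,q)<d(x,p)$.
\end{proof}

The next two lemmas are Euclidean. Let $0\le s<r<\pi/2$. The map $y\mapsto y\cos s-\cos r\sqrt{1+y^2}$ has derivative at least $\cos s-\cos r>0$. Hence the equation
\begin{equation}\label{eq:f}
f(t)\cos s+t\sin s=\cos r\sqrt{1+f(t)^2}
\end{equation}
defines a continuous non-increasing function $f$ on $[-1,1]$, with $f(\pm1)=\cot(r\pm s)$. On the unit sphere, consider a point at distance $s$ from the center of a ball of radius $r$, and a ray from it making angle $\arccos t$ with the direction of the center. Then $f(t)$ is the cotangent of the distance at which the ray leaves the ball. When $\cos s<\sin r$, put
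\[
\alpha=\frac{\sin r-\cos s}{\sin s}>0,\qquad K(r,s)=\frac{\cos^2r+\sin r\cos s-\cos^2s}{\cos r\,\sin s}.
\]

\begin{lemma}\label{lem:key}
Let $e$ be a unit vector of a Euclidean space, and let $\nu$ be a nonzero finite measure on its unit sphere with $\int u\,d\nu=0$. Write $f$ for $f(\ip ue)$.
\begin{enumerate}
\item[(a)] $\int f\,d\nu>0$. If $\cos s\ge\sin r$, then $f\ge0$ everywhere.
\item[(b)] Suppose $\cos s<\sin r$. Let $\Pi$ be an orthogonal projection of rank $q$, and put $R=2\Pi-I$. Then
\[
2\int f\,(q-\|\Pi u\|^2)\,d\nu\ \ge\ \{2q-1-K(r,s)\}\int f\,d\nu .
\]
Equality holds if $fu+\alpha e$ is a non-negative multiple of $Ru$ for $\nu$-almost every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrating \eqref{eq:f} gives
\begin{equation}\label{eq:mean}
\cos s\int f\,d\nu=\cos r\int\sqrt{1+f^2}\,d\nu>0 .
\end{equation}
If $\cos s\ge\sin r$, then \eqref{eq:f} gives $f\cos s\ge\cos r-\sin s\ge0$.

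(b) Put $\beta=\cos r/\sin s$. We claim that, for every unit vector $u$,
\begin{equation}\label{eq:identity}
\|fu+\alpha e\|=\beta f+\alpha\sqrt{1+f^2}.
\end{equation}
By \eqref{eq:f}, $\ip ue=\beta\sqrt{1+f^2}-f\cot s$. Also $\alpha+\cot s=\sin r/\sin s$, so $1-2\alpha\cot s-\alpha^2=\beta^2$. Consequently
\begin{align*}
\|fu+\alpha e\|^2&=(1-2\alpha\cot s-\alpha^2)f^2+2\alpha\beta f\sqrt{1+f^2}+\alpha^2(1+f^2)\\
&=\big(\beta f+\alpha\sqrt{1+f^2}\big)^2 .
\end{align*}
To check the sign, note that $f\ge\cot(r+s)$ implies $f/\sqrt{1+f^2}\ge\cos(r+s)$, and that
\[
\beta\cos(r+s)+\alpha=\frac{\sin r}{\sin s}\{1-\sin(r+s)\}\ge0 .
\]
This proves \eqref{eq:identity}.

Since $R$ is orthogonal and $\int Ru\,d\nu=0$, the Cauchy--Schwarz inequality, \eqref{eq:identity} and \eqref{eq:mean} give
\[
\int f\ip u{Ru}\,d\nu=\int\ip{fu+\alpha e}{Ru}\,d\nu\le\Big(\beta+\alpha\frac{\cos s}{\cos r}\Big)\int f\,d\nu=K(r,s)\int f\,d\nu,
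\]
with equality in the stated case. Finally, $2(q-\|\Pi u\|^2)=2q-1-\ip u{Ru}$.
\end{proof}

\begin{lemma}\label{lem:K}
For $\pi/4<r<\pi/2$, the maximum $K^*(r)$ of $K(r,s)$ over $\pi/2-r<s<r$ is attained. For every $q\ge1$, the number $K^*(r)-(2q-1)$ has the sign of $r-r_q$. Moreover, $K^*(r)\cos r\to\varphi^{-5/2}$ as $r\uparrow\pi/2$.
\end{lemma}

\begin{proof}
Put $\sigma=\sin r$ and $c=\cos s\in(\cos r,\sigma)$. Write $\sigma^2=\tau^2/(1+\tau)$. As $r$ runs from $\pi/4$ to $\pi/2$, the parameter $\tau$ increases from $1$ to $\varphi$, and $\cos^2r=(1+\tau-\tau^2)/(1+\tau)$. The derivative of $K$ with respect to $c$ has the sign of
\[
(\sigma-2c)(1-c^2)+c(1-\sigma^2+\sigma c-c^2)=(\sigma-c)(1-\sigma c-c^2).
\]
So the maximum is at $c=(1+\tau)^{-1/2}$, which lies in $(\cos r,\sigma)$ because $\tau>1$. Substitution gives
\[
K^*(r)=\frac{\sqrt\tau\,(2-\tau)}{\sqrt{1+\tau-\tau^2}},\qquad K^*(r)^2=1+\frac{(\tau-1)^3}{1+\tau-\tau^2}.
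\]
The last expression is strictly increasing on $[1,\varphi)$ and equals $(2q-1)^2$ at $\tau_q$. Finally, $K^*(r)\cos r=(2-\tau)\sqrt{\tau/(1+\tau)}$, and the limit follows from $2-\varphi=\varphi^{-2}$ and $1+\varphi=\varphi^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
After decreasing $r$ slightly, we may assume $r<r_{j+1}$. Let $s$ and $e$ be as in Lemma \ref{lem:geometry}(a). For $x\ne m$ in the support, divide the inequality of that lemma by $\sin d(x,m)$ and use $\cos d(x,p_0)>\cos r$. Comparison with \eqref{eq:f} gives
\[
\cot d(x,m)\ge f(\ip{u_m(x)}e).
\]
Let $\nu$ be the image under $u_m$ of the measure $\rho'\{d(x,m)\}\,d\PX(x)$ on $M\setminus\{m\}$. It is finite and nonzero, and $\int u\,d\nu=0$ by \eqref{eq:critical}. Take $L\ge\max f$. If $W\subset T_mM$ is a subspace of dimension $q\ge1$ with orthogonal projection $\Pi$, then
\[
\operatorname{tr}(H_m|_W)\ge\int f\,(q-\|\Pi u\|^2)\,d\nu .
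\]

For $q=k$, the right side is $(k-1)\int f\,d\nu>0$. Now let $q=j+1\le k$. If $\cos s\ge\sin r$, the right side is at least $j\int f\,d\nu>0$ by Lemma \ref{lem:key}(a). Otherwise $\pi/2-r<s<r$, so $K(r,s)<2q-1$ by Lemma \ref{lem:K}, and the right side is positive by Lemma \ref{lem:key}(b). Hence $H_m$ cannot be negative semidefinite on a subspace of dimension $\min\{j+1,k\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Since $F$ need not be twice differentiable, we use second differences. For a unit-speed minimizing geodesic $\gamma:[0,\ell]\to B_r(p_0)$ and a function $G$, put
\[
\mathcal D_\gamma G=G(\gamma(0))+G(\gamma(\ell))-2G(\gamma(\ell/2)).
\]
If $G\circ\gamma$ is $C^2$, then $\mathcal D_\gamma G=\int_0^\ell\min\{t,\ell-t\}(G\circ\gamma)''\,dt$. If both ends of $\gamma$ are in $E$, then $\mathcal D_\gamma F\le0$.

For every $x\in B_r(p_0)$ and $L>0$, we have
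\begin{equation}\label{eq:single}
\mathcal D_\gamma\,\rho\{d(x,\cdot)\}\ge\int_0^\ell\min\{t,\ell-t\}\,\rho'(d_x)\min\{\cot d_x,L\}\{1-(d_x')^2\}\,dt .
\end{equation}
Indeed, if $x$ lies on $\gamma$, the right side is zero and the left side is non-negative by convexity. Otherwise $d_x$ is smooth and has compact range in $(0,\pi)$. For smooth $\rho$, the inequality then follows from $(\rho\circ d_x)''\ge\rho'(d_x)d_x''$ and \eqref{eq:hess}. The general case follows by mollifying $\rho$, which preserves monotonicity and convexity and converges in $C^1$ on that range. This argument also allows $\rho'$ to vanish.

The integrand in \eqref{eq:single} is bounded, because $d_x<2r<\pi$. By Fubini's theorem,
\begin{equation}\label{eq:second}
\mathcal D_\gamma F\ge\int_0^\ell\min\{t,\ell-t\}\,H_{\gamma(t)}(\gamma'(t))\,dt .
\end{equation}

By Lemma \ref{lem:geometry}(b), $E$ is nonempty, compact and contained in $B_r(p_0)$. Fix $m\in E$. If $\PX(\{m\})=1$, then $E=\{m\}$. Otherwise we distinguish two cases according to the value of $\mu=\rho'(0+)\PX(\{m\})$.

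\medskip
\textbf{Case I ($\mu=0$).} By dominated convergence, $F$ is differentiable at $m$, so \eqref{eq:critical} holds. Fix $L$ as in Proposition \ref{prop:index}. Dominated convergence also shows that $p\mapsto H_p$ is continuous at $m$. Here a possible atom at $m$ contributes a form of norm at most $L\rho'\{d(m,p)\}\PX(\{m\})$, which tends to $L\mu=0$.

Let $\Pi$ be the orthogonal projection onto the sum of the eigenspaces of $H_m$ with non-positive eigenvalues. Its rank is at most $j'$. We claim that the Lipschitz map $\Pi\circ\Log_m$ is bi-Lipschitz on a neighborhood of $m$ in $E$. If not, there are points $p_i\ne q_i$ of $E$, tending to $m$, such that
\[
\frac{\Log_m q_i-\Log_mp_i}{d(p_i,q_i)}\longrightarrow v,\qquad\|v\|=1,\quad\Pi v=0 .
\]
The velocities of the segments $\gamma_i$ from $p_i$ to $q_i$ converge uniformly to $v$. Since $H_m(v)>0$, inequality \eqref{eq:second} gives $\mathcal D_{\gamma_i}F>0$ for large $i$, a contradiction.

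\medskip
\textbf{Case II ($\mu>0$).} Write $F=\mu\,d(m,\cdot)+G$. Apply \eqref{eq:single} to $\rho$ for $x\neq m$, and to $\rho(t)-\rho'(0+)t$ for $x=m$. This gives $\mathcal D_\gamma G\ge-c_0\ell^2$, with $c_0$ independent of $\gamma$.

Let $\gamma$ join distinct points $p,q\in E$ close to $m$, and let $\bar d$ be the average of $d(m,p)$ and $d(m,q)$. Suppose that $|d(m,p)-d(m,q)|\le\ell/2$. Near $m$, the second derivative of $d(m,\gamma(t))^2$ is at least $1$, so
\[
d(m,\gamma(\ell/2))^2\le\frac{d(m,p)^2+d(m,q)^2}2-\frac{\ell^2}8\le\bar d^{\,2}-\frac{\ell^2}{16}.
\]
It follows that $\mathcal D_\gamma\,d(m,\cdot)\ge\ell^2/(16\bar d)$. Hence $\mathcal D_\gamma F\ge\{\mu/(16\bar d)-c_0\}\ell^2>0$ when $\bar d$ is small, a contradiction. Thus $d(m,\cdot)$ is a bi-Lipschitz map from a neighborhood of $m$ in $E$ into $\R\subset\R^{j'}$.

\medskip
In both cases the neighborhood can be taken compact. Finitely many such neighborhoods cover $E$, which gives the assertion on Hausdorff measure. \qed

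\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first produce a saddle with $j$ descending directions. We then place a heavy atom at the saddle and choose the loss near zero so that it cancels the descent exactly.

Fix $\bar r\in(r_j,r)$, and let $s$ maximize $K(\bar r,\cdot)$. By Lemma \ref{lem:K}, $K(\bar r,s)>2j-1$. Let $f$ and $\alpha$ correspond to the pair $(\bar r,s)$. In $\R^{k+1}$, choose orthonormal vectors $m,e$ and a $j$-dimensional subspace $V$ orthogonal to both. Put
\[
p_0=m\cos s+e\sin s,\qquad \Sigma=S^k\cap(\R m\oplus\R e\oplus V).
\]
Until Step 5, $S^k$ has the round unit metric.

\medskip
\textbf{Step 1 (the equality case of Lemma \ref{lem:key}).} From $f(\pm1)=\cot(\bar r\pm s)$ we obtain
\[
f(1)+\alpha=\frac{\sin\bar r}{\sin s}\Big\{1-\frac1{\sin(\bar r+s)}\Big\}<0,\qquad
f(-1)-\alpha=\frac{\sin\bar r}{\sin s}\Big\{\frac1{\sin(\bar r-s)}-1\Big\}>0 .
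\]
By the intermediate value theorem, there is $a\in(0,1)$ with $2af(-a)=\alpha$.

Let $\omega_1,\dots,\omega_{j+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $V$. Their mean is zero, and the mean of $\ip{\omega_i}v^2$ is $\|v\|^2/j$ for $v\in V$. Put
\[
u_0=e,\qquad u_i=-ae+\sqrt{1-a^2}\,\omega_i\quad(1\le i\le j+1),\qquad \nu=a\delta_{u_0}+\frac1{j+1}\sum_{i=1}^{j+1}\delta_{u_i}.
\]
Then $\int u\,d\nu=0$. Let $D_0=\bar r+s>\pi/2$ and $D_1=\operatorname{arccot}f(-a)\in(0,\pi/2)$, and define
\[
y_0=m\cos D_0+u_0\sin D_0,\qquad y_i=m\cos D_1+u_i\sin D_1\quad(1\le i\le j+1).
\]
By \eqref{eq:f}, all these points are at distance $\bar r$ from $p_0$.

Apply Lemma \ref{lem:key}(b) in $T_mS^k$, with $\Pi$ the projection onto $V$. We have
\[
f(1)u_0+\alpha e=|f(1)+\alpha|\,Ru_0,\qquad f(-a)u_i+\alpha e=f(-a)\,Ru_i\quad(i\ge1),
\]
so equality holds. After division by $2j$, it reads
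\begin{equation}\label{eq:negative}
h:=a\cot D_0+\Big(1-\frac{1-a^2}j\Big)\cot D_1=\frac{2j-1-K(\bar r,s)}{2j}\int f\,d\nu<0 .
\end{equation}

\medskip
\textbf{Step 2 (the loss away from zero).} Choose $\epsilon>0$ such that $h_V:=h+\epsilon(1-a^2)/j<0$, and choose a rational number $a'\in(0,a)$. There are constants $A,B$ for which $(A+B\cos t)\sin t$ has value $1$ and derivative $\epsilon$ at $t=D_1$. Extend this function from a small neighborhood of $D_1$ to a smooth function $\psi$ on $[0,\infty)$ with
\[
\psi>0,\qquad\psi'>0,\qquad\psi(D_0)=a/a' .
\]
This is possible because $D_0>D_1$ and $a/a'>1$. Let $\Psi(t)=\int_0^t\psi$, and put
\[
G(p)=a'\Psi\{d(y_0,p)\}+\frac1{j+1}\sum_{i=1}^{j+1}\Psi\{d(y_i,p)\},\qquad p\in\Sigma .
\]

For $p$ near $m$ and $i\ge1$, the value $\Psi\{d(y_i,p)\}$ is a fixed polynomial of degree at most two in $\ip{y_i}p$. By the moment identities of the simplex, $G$ is invariant near $m$ under the orthogonal group $O(V)$. It is smooth there, and its gradient at $m$ is $-\int u\,d\nu=0$.

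If $y$ lies at distance $D$ from $m$ in direction $u$, the Hessian of $\Psi\{d(y,\cdot)\}$ at $m$ is
\[
v\mapsto\psi'(D)\ip uv^2+\psi(D)\cot D\,\{\|v\|^2-\ip uv^2\}.
\]
Summing, we find that the Hessian of $G$ at $m$ has eigenvalue $h_V<0$ on $V$, and on $\R e$ it has eigenvalue
\[
h_e=a'\psi'(D_0)+\epsilon a^2+(1-a^2)\cot D_1>0 .
\]

\medskip
\textbf{Step 3 (the disc).} For a unit vector $v\in V$, put
\[
p(t,\theta,v)=\Exp_m\{t(v\cos\theta+e\sin\theta)\},\qquad\Gamma(t,\theta)=\frac{G(p(t,\theta,v))-G(m)}{t^2}.
\]
For small $|t|$, the function $\Gamma$ does not depend on $v$. It extends smoothly to $t=0$, with
\[
2\Gamma(0,\theta)=h_V+(h_e-h_V)\sin^2\theta .
\]
On $[-\pi/2,\pi/2]$, this function has a unique minimum, at $\theta=0$, and the minimum is nondegenerate. By compactness and the implicit function theorem, $\Gamma(t,\cdot)$ has a unique minimizer $\theta(t)$ on that interval for small $|t|$. It is smooth in $t$, and $\theta(0)=0$.

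The function $g(t)=-t^2\Gamma(t,\theta(t))$ is therefore smooth, with $g(0)=g'(0)=0$ and $g''(0)=-h_V>0$. For small $w\in V$, define
\[
\Phi_0(w)=\Exp_m\{w\cos\theta(\|w\|)+e\,\|w\|\sin\theta(\|w\|)\}.
\]
The map $\Phi_0$ is $C^1$, and its differential at $0$ is the inclusion of $V$.

Fix $\delta\in(0,D_1/4)$ so small that the preceding statements hold for $|t|\le2\delta$, that $g''>0$ on $[0,2\delta]$, and that $\Phi(w):=\Phi_0(\delta w)$ embeds the unit ball $\mathbb D^j$ of $V$. We also require that distinct points of $\Phi(\mathbb D^j)$ be seen in distinct directions from $y_0$. This holds for small $\delta$: the differential at $m$ of the map $p\mapsto u_{y_0}(p)$ has kernel $\R e$, so $u_{y_0}\circ\Phi_0$ is an immersion at $0$.

By construction,
\begin{equation}\label{eq:valley}
G(p)-G(m)\ge-g\{d(m,p)\}\qquad\text{for }p\in\Sigma\text{ with } d(m,p)\le2\delta,
\end{equation}
and equality holds exactly at the points $\Phi_0(w)$ with $\|w\|\le2\delta$. Note that $d(m,\Phi_0(w))=\|w\|$.

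\medskip
\textbf{Step 4 (the loss near zero, and part (a)).} Let $\zeta$ be a smooth non-decreasing function on $[0,\infty)$ that vanishes exactly on $[0,\delta]$ and equals $1$ on $[2\delta,\infty)$. Let $N$ be an integer so large that $g'/N<\psi$ on $[0,2\delta]$. Define $\rho$ by $\rho(0)=0$ and
\[
\rho'=(1-\zeta)\,g'/N+\zeta\psi ,
\]
where the first term is zero beyond $2\delta$. Then $\rho$ is smooth, $\rho'(0)=0$, $\rho'\le\psi$, and
\[
\rho''=(1-\zeta)g''/N+\zeta\psi'+\zeta'(\psi-g'/N)>0 .
\]
Moreover, $N\rho=g$ on $[0,\delta]$, $N\rho>g$ on $(\delta,2\delta]$, and $\rho-\Psi$ is constant on $[2\delta,\infty)$.

Give weight $N$ to $m$, weight $a'$ to $y_0$, and weight $1/(j+1)$ to each of $y_1,\dots,y_{j+1}$. These weights are rational, so they are proportional to the multiplicities of a finite sample. The sample lies in $B_r(p_0)$ and not on one great circle. Let $\widetilde F$ be its risk with these unnormalized weights.

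Let $p\in\Sigma$ and $t=d(m,p)$. If $t\le2\delta$, then $d(y_i,p)>2\delta$ for all $i$, and \eqref{eq:valley} gives
\[
\widetilde F(p)-\widetilde F(m)=N\rho(t)+G(p)-G(m)\ge N\rho(t)-g(t)\ge0 .
\]
Both inequalities are equalities exactly when $p\in\Phi(\mathbb D^j)$. If $t>2\delta$, then
\[
\widetilde F(p)-\widetilde F(m)\ge N\int_0^{2\delta}\zeta\psi-(1+a')\Psi(\pi).
\]
We fix $N$ so large that this is positive. The minimizers of $\widetilde F$ on $\Sigma$ then form the set $\Phi(\mathbb D^j)$.

It remains to see that every minimizer $p$ on $S^k$ belongs to $\Sigma$. This is clear if $p$ is a sample point. Otherwise, $p\in B_r(p_0)$ by Lemma \ref{lem:geometry}(b), so $\widetilde F$ is smooth at $p$. The first-order condition says that a linear combination of the sample points, with positive coefficients, is parallel to $p$. This combination is nonzero, because its inner product with $p_0$ is positive. Hence $p\in\Sigma$, which proves (a).

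\medskip
\textbf{Step 5 (part (b)).} Fix $\lambda\in(1,r/\bar r)$, and note that $\lambda<2$. Let $Z$ be the union of the round minimizing segments that join a sample point to a point of $\Phi(C)$. All endpoints lie in one open hemisphere, so these segments are unique and $Z$ is compact. Choose a smooth function $\chi\ge0$ on $S^k$ whose zero set is $Z$. Multiply the round metric tensor by $\lambda^2(1+\eta\chi)^2$, where $\eta>0$, and write $\hat d$ for the new distance.

For small $\eta$, all sectional curvatures are close to $\lambda^{-2}$ and so lie in $(1/4,1)$. Klingenberg's estimate states that a compact simply connected manifold with sectional curvature in $(1/4,1]$ has injectivity radius at least $\pi$ \cite[Chapter 13]{doCarmo}. The sample lies within $\hat d$-distance $\lambda(1+\eta\max\chi)\bar r$ of $p_0$, which is less than $r$ for small $\eta$. Thus (A$_r$) holds.

We have $\hat d/\lambda\ge d$. For two non-antipodal points, equality holds exactly when their round segment lies in $Z$. So the new risk, formed with $\rho(\hat d/\lambda)$, is at least the old risk everywhere and equals it on $\Phi(C)$. The new minimizer set therefore contains $\Phi(C)$ and is contained in $\Phi(\mathbb D^j)$. Also, for each of its points $p$, the round segment from $y_0$ to $p$ lies in $Z$.

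On this segment choose a point $y\ne y_0$ with $d(m,y)>\pi/2$, which is possible since $D_0>\pi/2$. The segments of $Z$ that start at $m,y_1,\dots,y_{j+1}$ stay in the closed round ball of radius $D_1<\pi/2$ about $m$. Hence $y$ lies on a segment from $y_0$ to some $p'\in\Phi(C)$. The points $p$ and $p'$ are then seen in the same direction from $y_0$, and $p=p'$ by Step 3. Thus $E_n=\Phi(C)$. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Put $\Theta(z)=\rho(\arccos z)$. This function is continuous and strictly decreasing on $[-1,1]$, and
\[
\Theta'(\cos t)=-\rho'(t)/\sin t\qquad(0<t<\pi).
\]

\medskip
(a) By (C), the ratio $\rho'(t)/\sin t$ is also non-decreasing on $[\pi/2,\pi)$. So $\Theta$ is convex and $C^1$ on $(-1,1]$, and $F$ is $C^1$ on $B_r(p_0)$. We may assume that $\PX$ is not a point mass. Choose $\bar r<r$ with $\mathsf{supp}(\PX)\subset B_{\bar r}(p_0)$.

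Along a unit-speed geodesic $\gamma$ in $B_r(p_0)$, convexity of $\Theta$ and \eqref{eq:sturm} give
\[
(\Theta\circ z)''\ge\Theta'(z)z''\ge|\Theta'(z)|\,z,\qquad z=\cos d_x,
\]
in the sense of distributions. Therefore $(F\circ\gamma)''\ge\Lambda\circ\gamma$, where
\[
\Lambda(p)=\int|\Theta'\{\cos d(x,p)\}|\cos d(x,p)\,d\PX(x)
\]
is continuous. Let $m\in B_{\bar r}(p_0)$ be a critical point. Multiply the inequality of Lemma \ref{lem:geometry}(a) by $|\Theta'\{\cos d(x,m)\}|$ and integrate. The last term vanishes by \eqref{eq:critical}, leaving
\[
\Lambda(m)\cos s\ge\cos\bar r\int|\Theta'\{\cos d(x,m)\}|\,d\PX(x)>0 .
\]
Thus $F$ is strictly convex near $m$, and $m$ is an isolated zero of $\operatorname{grad}F$ of index $1$.

At a boundary point $m$ of $B_{\bar r}(p_0)$, Lemma \ref{lem:geometry}(a) gives $\ip{u_m(x)}e>0$ for all $x$ in the support, so $\operatorname{grad}F$ points outward. By the Poincar\'e--Hopf theorem, the indices of a continuous outward-pointing field on a closed ball sum to $1$. There is thus exactly one critical point in $B_{\bar r}(p_0)$, and Lemma \ref{lem:geometry}(b) completes the proof.

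\medskip
(b) If $r_j<r\le r_{j+1}$, Theorem \ref{thm:upper} and Lemma \ref{lem:K} give $\mathcal N_\rho(r)\le j<\{K^*(r)+1\}/2$. The upper bound follows from the limit in Lemma \ref{lem:K}.

For the lower bound, there is $t_0\in(0,\pi/2)$ near which $\rho$ is $C^2$ and $(\rho'/\sin)'<0$. Put $\kappa=\cos t_0$. There are $\eta,c_1>0$ such that $\Theta$ is $C^2$ with $\Theta''\le-c_1$ on $I=(\kappa-2\eta,\kappa+2\eta)\subset(0,1)$.

Since $\Theta$ is strictly decreasing, we can fix $w>0$ so small that every minimizer of
\[
Q(y)=w\,\Theta(-y)+\Theta(\kappa y),\qquad y\in[-1,1],
\]
exceeds $1-\eta$. As $Q'(y)\to+\infty$ when $y\uparrow1$, the point $1$ is not a minimizer. Hence all minimizers lie in $J=(1-\eta,1-\eta')$ for some $\eta'>0$.

Let $q\ge2$, and write $\R^{q+2}=\R p_0\oplus\R b\oplus V$ as an orthogonal sum, where $p_0$ and $b$ are unit vectors. For $\bar r<\pi/2$ and $\omega$ uniform on the unit sphere of $V$, put
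\[
y_0=p_0\cos\bar r-b\sin\bar r,\qquad Y=p_0\cos\bar r+\big(\kappa b+\sqrt{1-\kappa^2}\,\omega\big)\sin\bar r .
\]
On $S^{q+1}$, let $\PX$ be the mixture of $\delta_{y_0}$ and the law of $Y$ in the ratio $w:1$. At the point $p_y=\sqrt{1-y^2}\,p_0+yb$, we have $(1+w)F(p_y)=w\Theta(z_0)+\Theta(z_1)$, where
\[
z_0=\sqrt{1-y^2}\cos\bar r-y\sin\bar r,\qquad z_1=\sqrt{1-y^2}\cos\bar r+\kappa y\sin\bar r .
\]
This function of $y$ does not depend on $q$, and it converges uniformly to $Q$ as $\bar r\uparrow\pi/2$. So for $\bar r$ close to $\pi/2$, each of its minimizers satisfies $y\in J$, $z_1\in I$ and $|z_0|\le1-\eta'/2$.

Suppose that $p_y\in E$. The first-order condition is
\[
-w\Theta'(z_0)\,y_0-\Theta'(z_1)\,\mathbb EY=\Lambda p_y,\qquad\Lambda=-w\Theta'(z_0)z_0-\Theta'(z_1)z_1 .
\]
Taking the inner product with $p_0$ gives
\[
\Lambda=\frac{w|\Theta'(z_0)|+|\Theta'(z_1)|}{\sqrt{1-y^2}}\cos\bar r\le c_2\cos\bar r,
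\]
where $c_2$ depends only on $\rho$. For a unit vector $v\in V$, we have $\mathbb E\ip\omega v=0$ and $\mathbb E\ip\omega v^2=1/q$. Taylor expansion yields
\[
(1+w)\{F(p_y\cos t+v\sin t)-F(p_y)\}=\frac{t^2}2\Big\{\Lambda+\frac{(1-\kappa^2)\sin^2\bar r}{q}\,\Theta''(z_1)\Big\}+o(t^2).
\]
There is $c_3>0$, depending only on $\rho$, such that the coefficient of $t^2$ is negative whenever $q\le c_3/\cos\bar r$. For such $q$, no point $p_y$ belongs to $E$.

By Lemma \ref{lem:geometry}(b), $E$ is nonempty and lies in the open hemisphere about $p_0$. Every minimizer therefore has a nonzero component in $V$. Its orbit under $O(V)$ is a sphere of dimension $q-1$ contained in $E$. Taking $\bar r=2r-\pi/2<r$ and $q=\lfloor c_3/\cos\bar r\rfloor$, we obtain
\[
\mathcal N_\rho(r)\ge\frac{c_3}{\pi-2r}-2
\]
for all $r$ close to $\pi/2$. \qed

\end{document}
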